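# How Many Subjects Does Bayes Oracle Clustering Need? A Sharp Threshold for Binary Latent Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary latent attribute models are meant to keep clustering reliable when a fixed group of $N$ subjects is measured on ever more items. Existing guarantees ask that all $2^q$ attribute profiles, or prescribed anchor profiles, occur in the sample. We determine how many subjects are needed to converge to the Bayes oracle for almost every response distribution, with the item parameters unknown. Under the logit link the answer has order $q\log q$. For uniformly distributed profiles there is a sharp threshold at $q\log q/\log 9$: below it every procedure fails, and above it a Dirichlet process posterior succeeds. A constant multiple of $q\log q$ subjects also gives strict identifiability, and with a constant multiple of $q^2\log^2q$ subjects, polynomially many items suffice. Under the probit, complementary log-log and Student links, exponentially many subjects are necessary.

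## 1 Introduction

Many studies record a long list of binary responses on a modest number of subjects. An ecological survey may check thousands of taxa at a few hundred sites, and an assessment may put many questions to a small group. Binary latent attribute models give each subject a profile of $q$ binary attributes. Their appeal is economy, since they describe $2^q$ types of subject with $q+1$ parameters per item.

Bayesian mixtures behave badly when the number of subjects $N$ is fixed and the number of items $p$ grows. Chandra et al. (2023) showed that the posterior can collapse to a trivial partition. As a benchmark they proposed the *Bayes oracle*, the clustering posterior of an observer who sees the low-dimensional latent variables. Zhou, Gu and Dunson (2025) carried this program to binary data by placing a layer of binary attributes between the clusters and logistic items. Their oracle theorem assumes that all $2^q$ profiles occur among the subjects.

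Similar conditions appear elsewhere. Gu and Xu (2023) require every profile to be present, together with items that measure a single attribute. The spectral method of Gu, Huang and Xu (2026), for the identity link, requires the $q$ single-attribute profiles to be present. When attribute probabilities are bounded away from zero and one, each of these conditions makes $N$ exponential in $q$. In contrast, linearly many rows identify a random binary factor of an exactly observed matrix (Odlyzko, 1988; Slawski et al., 2013). Those results do not apply here, because each new item brings $q+1$ unknown parameters and only $N$ bits. This is the incidental parameter problem of Neyman and Scott (1948).

We determine how many subjects the oracle property requires.

- **Threshold (Theorem 3).** Under the logit link, order $q\log q$ is necessary and sufficient, whatever the true classes. For uniform profiles the threshold is $(1+o(1))\,q\log q/\log 9$.
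- **All nondegenerate items (Theorems 1 and 4).** With $Cq\log q$ subjects, no exceptional null set of item distributions is needed. With $Cq^2\log^2q$ subjects, polynomially many items suffice. Neither result uses pure items or anchor profiles, and neither sample size depends on the signal strength.
- **Other links (Theorem 5).** Under the other standard links, exponentially many subjects are necessary. For uniform profiles, one needs asymptotically at least as many as it takes to see every profile.

The proofs study *balances*, which are pairs of disjoint groups of subjects with equal sizes and equal attribute totals. For a known design, such groups underlie conditional logistic inference (Rasch, 1960; Bonhomme, 2012; Dano et al., 2025). Here the design is the unknown, and we recover it from its balances. Our impossibility argument adapts the convex separation idea of Chamberlain (2010); see also Davezies et al. (2020).

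The constant $\log 9$ comes from the first moment calculation of Erdős and Rényi (1963) for random coin weighing. We show that, to first order, balances span the whole kernel of the design as soon as they exist. We build on Fourier methods for signed sums (Kuperberg et al., 2017; Hoberg and Rothvoss, 2018; Franks and Saks, 2018; Borst et al., 2022) and on second moment methods for discrepancy (Potukuchi, 2018; Altschuler and Niles-Weed, 2022).

Section 2 sets up the model, Section 3 treats identifiability and posterior consistency, and Section 4 gives the clustering results. Section 5 discusses their limits. All proofs are in the appendices.

**Notations.** We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm and $e_j$ for a coordinate vector. A vector is *ternary* if its entries lie in $\{-1,0,1\}$. Logarithms are natural. The constant $C$ may change between occurrences. Unless stated otherwise, it depends only on the constants $d$ and $\eta$ below.

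## 2 Model Formulation

Subject $n$ has a class $z_n\in[d]$ and a profile $w_n\in\{0,1\}^q$, where $N,d\ge2$. Let $W$ be the matrix with rows $w_n$, and let $V=(\mathbf 1\ W)$ have rows $v_n=(1,w_n)$. Item $i$ has a parameter $\beta_i=(\beta_{i0},b_i)\in\mathbb R^{q+1}$, with any sparsity pattern absorbed into $b_i$. Given these quantities, the response columns $Y_i\in\{0,1\}^N$ are independent with laws $P_{W,\beta_i}$, where
$$
P_{W,\beta}(y)=\prod_{n=1}^N\sigma(v_n\cdot\beta)^{y_n}\{1-\sigma(v_n\cdot\beta)\}^{1-y_n}.
$$
Unless stated otherwise, $\sigma$ is the logistic function, so that
$$
P_{W,\beta}(y)=\exp(\beta\cdot V^\top y)/Z_W(\beta).\tag{1}
$$

If the item parameters are drawn independently from $F$, the columns are i.i.d. with law $P_{W,F}=\int P_{W,\beta}\,dF(\beta)$. These laws form the finite-dimensional convex set
$$
\mathcal M(W)=\operatorname{conv}\{P_{W,\beta}:\beta\in\mathbb R^{q+1}\}.
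$$
We give it the Lebesgue measure of its affine hull.

For the upper layers we follow Zhou et al. (2025). Given any covariates, $z$ has a prior with full support on $[d]^N$. The entries $w_{nj}$ are independent $\mathrm{Bernoulli}(\alpha_{j,z_n})$, with i.i.d. $\mathrm{Beta}(\tau,\tau)$ priors on the $\alpha_{j,h}$. The *Bayes oracle* $\mathcal O(W)$ is the conditional law of $z$ given $W$ and the covariates.

Write $W\sim W'$ if the two matrices differ by permuting columns and exchanging zero and one within columns. Equivalent matrices have the same oracle.

The *Dirichlet process posterior* completes this prior with $F\sim\mathrm{DP}(H)$, independently of the upper layers. We require only that $H$ have a component with an everywhere positive Lebesgue density. Spike-and-slab base measures are allowed.

**Assumption 1.** The constants $d$ and $\eta\in(0,1/2]$ are fixed. The true classes $z_n^*$ are arbitrary. The entries of the true $W$ are independent $\mathrm{Bernoulli}(\alpha^*_{j,z_n^*})$, with all $\alpha^*_{j,h}\in[\eta,1-\eta]$.

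This assumption holds in all the theorems. The profiles are *uniform* if every $\alpha^*_{j,h}$ equals $1/2$. Limits in $p$ are taken with $N,q,W$ fixed. "With high probability" refers to the draw of $W$ as $q\to\infty$, with $N=N(q)$. We put
$$
N_*(q)=\frac{q\log q}{\log 9}.
$$

## 3 Theoretical Properties

### 3.1 Identifiability

**Definition 1.** A *balance* of $W$ is a ternary vector $c$ with $V^\top c=0$. The set of balances is $\mathcal K(W)$.

By (1), two response patterns that differ by a balance are equally likely, whatever the item parameters. The next result describes what happens when a subject takes part in no relation of this kind.

**Proposition 1.** *Let $W\ne W'$ differ only in row $n$. Suppose that one of the following holds.*

*(i) The link is logit, and no ternary $c$ with $c_n=1$ has $V^\top c\in\mathbb R(v_n-v_n')$.*

*(ii) The link is probit, complementary log-log or Student $t$, and no other subject has profile $w_n$ or $w_n'$.*

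*Then $\mathcal M(W)$ and $\mathcal M(W')$ have the same affine hull and share a nonempty relatively open set.*

With order $q\log q$ subjects, the logit model is strictly identifiable within a set of matrices of probability tending to one.

**Theorem 1.** *Let $N\ge Cq\log q$. There is a set $\mathcal W$ of binary matrices, depending only on $N,q,d,\eta$, that contains the true matrix with high probability and has the following property. If $W,W'\in\mathcal W$ and $P_{W,F}=P_{W',F'}$, then either $W\sim W'$, or $F$ is concentrated on a hyperplane $\{a\cdot b=0\}$ with $a\in\mathbb Z^q\setminus\{0\}$.*

Some exception of this kind is unavoidable: $a=e_j$ describes an attribute that affects no item. The next theorem supplies the sharp constant.

**Theorem 2.** *Fix $\epsilon>0$. Suppose that $N\ge Cq\log q$, or that the profiles are uniform and $N\ge(1+\epsilon)N_*(q)$. Then, with high probability, every binary $N\times q$ matrix $W'$ with $\mathcal K(W')=\mathcal K(W)$ is equivalent to $W$.*

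### 3.2 Posterior Consistency

The posterior learns the balances at every sample size. The proof follows Doob (1949).

**Proposition 2.** *Fix $W$. For Lebesgue-almost every $P\in\mathcal M(W)$, if the columns are i.i.d. from $P$, then the Dirichlet process posterior probability of $\{W':\mathcal K(W')=\mathcal K(W)\}$ tends to one almost surely.*

## 4 Limiting Behavior in High-Dimensional Clustering

### 4.1 The Sample Size Threshold

**Definition 2.** A *clustering rule* maps the covariates and $Y_1,\dots,Y_p$ to a distribution on $[d]^N$, for each $p$. It *attains the oracle at $W$* if, for Lebesgue-almost every $P\in\mathcal M(W)$, its output converges in probability to $\mathcal O(W)$ when the columns are i.i.d. from $P$.

Allowing a null set follows the convention of generic identifiability (Allman et al., 2009). In particular, degenerate item distributions cannot by themselves make a rule fail. Our main result is the following.

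**Theorem 3.** *Fix $\epsilon\in(0,1)$.*

*(i) If $N\le(1-\epsilon)N_*(q)$, then*
$$
\sup_{\text{rules}}\ \mathbb P(\text{the rule attains the oracle at }W)\to0 .
$$

*(ii) If $N\ge Cq\log q$, then with high probability the Dirichlet process posterior of $z$ attains the oracle at $W$. For uniform profiles this holds whenever $N\ge(1+\epsilon)N_*(q)$.*

Part (ii) is immediate from Theorem 2 and Proposition 2, because the posterior of $z$ is the posterior average of $\mathcal O(W')$. We do not use the oracle theorem of Zhou et al. (2025), which concerns a different prior on the items.

### 4.2 Escaping the Curse for Every Item Sequence

We now let the item parameters be deterministic. Their signal is measured by
$$
\lambda_p=\min_{a\in\mathbb Z^q,\ 0<\|a\|_\infty\le N}\ \frac1p\sum_{i=1}^p\min\{1,(a\cdot b_i)^2\}.
$$
If all $|b_i|\le M$ with $M\ge1$, then $\lambda_p$ is at least $M^{-2}$ times the smallest eigenvalue of $p^{-1}\sum_i b_ib_i^\top$.

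**Theorem 4.** *Fix $\kappa\in(0,1/4]$, and consider item sequences with all response probabilities in $[\kappa,1-\kappa]$.*

*(i) Let $N\ge Cq\log q$ and $W\in\mathcal W$. If $\liminf_p\lambda_p>0$, then the Dirichlet process posterior of $z$, with the prior on profiles conditioned on $\mathcal W$, converges to $\mathcal O(W)$ almost surely.*

*(ii) Let $N\ge C_\kappa q^2\log^2q$, where $C_\kappa$ also depends on $\kappa$. There are a set $\mathcal W_*$, containing the true matrix with high probability, and an estimator $\widehat W$ such that, for every $W\in\mathcal W_*$, every such item sequence and every $p$,*
$$
\mathbb P(\widehat W\not\sim W)\le2^{Nq+1}\exp(-\kappa^2\lambda_p^2\,p/1152).
$$

Thus order $Nq/\lambda_p^2$ items suffice for $\mathcal O(\widehat W)$ to equal the oracle with probability close to one. A weaker signal can always be offset by more items, with no additional subjects.

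### 4.3 The Curse of Dimensionality under Other Links

**Theorem 5.** *Let the link be probit, complementary log-log, or Student $t$ with any degrees of freedom. The conclusion of Theorem 3(i) holds whenever $N=o\{(1-\eta)^{-q}\}$. For uniform profiles, it holds whenever $N\le(1-\epsilon)\,2^q\log(2^q)$ for a fixed $\epsilon>0$.*

The number $2^q\log(2^q)$ is the coupon collector threshold at which all profiles appear. A sample large enough to contain every profile is therefore necessary for these links, while under the logit link an exponentially smaller one suffices.

## 5 Discussion

With unrestricted items, binary attributes reduce the number of subjects needed for oracle clustering from exponential to nearly linear in $q$. Among the standard links, this reduction occurs only for the logit.

The lower bounds exhibit an open set of response laws on which different oracles cannot be distinguished. That set may be small, so fewer subjects may suffice under a quantitative lower bound on the signal.

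Several questions remain. The exact constant is proved only for uniform profiles, and Theorem 5 has no matching upper bound here. We do not know whether the conditioning on $\mathcal W$ in Theorem 4(i) can be dropped, or whether polynomially many items suffice with $Cq\log q$ subjects. The estimator in Theorem 4(ii) is not computationally efficient.

## Appendix A. Intuition behind the Theorems

There are $3^N$ ternary vectors, and a typical one balances all $q$ attributes with probability roughly $N^{-q/2}$. The two factors cancel at $N_*(q)$. Below this point there are no nonzero balances, and a convexity argument shows that a subject's profile can be changed without changing the response law. Above it, the balances span the kernel of $V^\top$. They then determine the column space of $V$, whose only nonconstant binary vectors are the attributes and their complements.

Strict identifiability needs a further step. A balance of a wrong matrix has a nonzero imbalance $a$ under the true matrix. We reproduce the same imbalance on a disjoint group of subjects. Combining the two comparisons gives a statistic whose mean is a positive multiple of $(e^{a\cdot b}-1)^2$, so different items cannot cancel.

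## Appendix B. Identifiability Theory

### B.1 Proof of Proposition 1

The following lemma is proved in Section B.3.

**Lemma 1.** *Let $\sigma$ be one of the links in Proposition 1(ii). Let $\mathcal A\subset(0,\infty)$ be finite, and let $a_0>0$ lie outside $\mathcal A$. Suppose that $A(t)$ and $B(t)$ are polynomials in the functions $\sigma^{(k)}(at)$, with $a\in\mathcal A$ and $k\ge0$. If $A(t)\sigma(a_0t)+B(t)\equiv0$, then $A\equiv0$.*

*Proof of Proposition 1.* The expectations of a function $g:\{0,1\}^N\to\mathbb R$ under $P_{W,\beta}$ and $P_{W',\beta}$ have the forms
$$
f_0(\beta)+f_1(\beta)\sigma(v_n\cdot\beta)\qquad\text{and}\qquad f_0(\beta)+f_1(\beta)\sigma(v_n'\cdot\beta).
$$
Here $f_0,f_1$ are multi-affine in the quantities $\sigma(v_m\cdot\beta)$, $m\ne n$. We claim that
$$
|f_0+f_1\sigma(v_n\cdot\beta)|\le|f_1|\,|\sigma(v_n\cdot\beta)-\sigma(v_n'\cdot\beta)|\quad\text{for all }\beta\tag{2}
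$$
forces $f_0\equiv f_1\equiv0$.

The claim implies the proposition. If $g$ has mean zero throughout $\mathcal M(W)$, then (2) holds, so $g$ has mean zero throughout $\mathcal M(W')$. The hypotheses are symmetric in $W$ and $W'$, so the affine hulls agree.

Two convex sets with disjoint relative interiors can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). Such a hyperplane would give a function $g$ with nonnegative mean on $\mathcal M(W)$ and nonpositive mean on $\mathcal M(W')$, the means not all being zero. This $g$ satisfies (2), which contradicts the claim. Hence the relative interiors meet.

We now prove the claim. If $f_1\equiv0$, then (2) gives $f_0\equiv0$, so suppose $f_1\not\equiv0$. Let $\mathcal H$ be the hyperplane orthogonal to $v_n-v_n'$, and let $\partial$ denote differentiation normal to it. By analyticity, there is a least $k$ such that $A=\partial^kf_1$ does not vanish identically on $\mathcal H$. The right side of (2) vanishes to order $k+1$ on $\mathcal H$. With $B=\partial^kf_0$, it follows that
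$$
A\,\sigma(v_n\cdot\beta)+B=0\quad\text{on }\mathcal H.\tag{3}
$$

In case (i), first multiply $f_0$ and $f_1$ by $\prod_{m\ne n}(1+e^{v_m\cdot\beta})$, which preserves (2). Then $A$ and $B$ are linear combinations of the functions $\exp(\beta\cdot\sum_{m\ne n}y_mv_m)$ with $y$ binary. Equation (3) becomes $(A+B)e^{v_n\cdot\beta}+B=0$. By hypothesis, no exponential in the first term agrees on $\mathcal H$ with one in the second. Distinct exponentials are linearly independent, so $B=A+B=0$ on $\mathcal H$, a contradiction.

In case (ii), no three vertices of the cube are collinear. Hence $v_m-v_n\notin\mathbb R(v_n-v_n')$ for $m\ne n$. We can therefore choose $\beta^\circ\in\mathcal H$ near $(1,0,\dots,0)$ such that $A(\beta^\circ)\ne0$, all $v_m\cdot\beta^\circ$ are positive, and $v_m\cdot\beta^\circ\ne v_n\cdot\beta^\circ$ for $m\ne n$. Restricting (3) to $\beta=t\beta^\circ$ contradicts Lemma 1. ∎

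### B.2 Proofs of Theorems 1 and 2

We need five lemmas, which are proved in Section B.3. Call $W$ *rigid* if $V$ has full column rank and the only binary vectors in its column space are $\mathbf 0$, $\mathbf 1$, the columns of $W$ and their complements. Two rigid matrices are equivalent if their augmented column spaces agree.

**Lemma 2.** *If $N/q\to\infty$, then $W$ is rigid with high probability.*

A ternary vector $c$ *represents* $a\in\mathbb Z^q$ if $V^\top c=(0,a)$. Let $a^{[j]}$ be $a$ with all coordinates after the $j$th set to zero. The *targets* of a set $B\subset[N]$ are $e_1,\dots,e_q$ and the vectors $(w_n-w_m)^{[j]}$ with $n,m\notin B$ and $0\le j\le q$.

Call $B$ a *complete block* if each of its targets has a random representation $c$, supported on $B$, such that
$$
\mathbb E(c\cdot\theta)^2\le8\sum_{m\in B}\theta_m^2\quad\text{for all }\theta\in\mathbb R^N.\tag{4}
$$
The expectation is over $c$ alone, so completeness is a property of the matrix $W$. A *pair* will always mean two subjects of the same true class. Any $k$ subjects contain at least $(k-d)/2$ disjoint pairs.

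**Lemma 3.** *A fixed union of $s\ge C(q+\log N)\log N$ disjoint pairs is a complete block with probability at least $1-80N^{-3}$.*

**Lemma 4.** *Let $B_1,\dots,B_4$ be disjoint complete blocks, and let $m_0$ lie outside them. For each target $a$ of $B_l$, fix any representation $c^l(a)$ supported on $B_l$. Then $\ker V^\top$ is spanned by balances of the following two forms:*

- *signed sums of at most three vectors $c^l(\cdot)$ from different blocks;*
- *vectors $e_n-e_{m_0}-c^l(w_n-w_{m_0})$ with $n\notin B_l\cup\{m_0\}$.*

**Lemma 5.** *There is a constant $\delta\in(0,1/4)$ such that, if $N\ge Cq\log q$, the following holds with high probability. For every set $A$ of at most $\delta N$ subjects, every $a\in\mathbb Z^q$ with $|a|\le\delta N$ has a representation supported outside $A$.*

**Lemma 6.** *For uniform profiles with $(1+\epsilon)N_*(q)\le N=O(q\log q)$, the balances span $\ker V^\top$ with high probability.*

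*Proof of Theorem 1.* Let $\mathcal W$ consist of the rigid matrices that satisfy the conclusion of Lemma 5 and have four disjoint complete blocks of total size at most $\delta N-2$. For $C$ large, Lemmas 2, 3 and 5 show that the true matrix lies in $\mathcal W$ with high probability.

Take inequivalent $W,W'\in\mathcal W$. Apply (4) to the blocks of $W'$, with $\theta$ running over the columns of $W$. Each target then has a representation $c$ for $W'$ with $|W^\top c|^2\le8q\delta N$. Use these representations in Lemma 4.

By rigidity, the kernels of $V^\top$ and $V'^\top$ are distinct and have equal dimension. Hence one of the spanning balances $c$ of $W'$ satisfies $V^\top c=(0,a)$ with $a\ne0$. Its support has size at most $\delta N$, and
$$
|a|\le3\sqrt{8q\delta N}\le\delta N .
$$
By Lemma 5, $a$ has a second representation $\tilde c$ for $W$, with support disjoint from that of $c$. Write $c=c^+-c^-$ and $\tilde c=\tilde c^+-\tilde c^-$ for the positive and negative parts, and let $1_y$ be the indicator of the response pattern $y$. Define
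$$
g=1_{c^++\tilde c^+}+1_{c^-+\tilde c^-}-1_{c^++\tilde c^-}-1_{c^-+\tilde c^+}.
$$
By (1), for every $\beta$,
$$
\mathbb E_{W',\beta}\,g=0,\qquad \mathbb E_{W,\beta}\,g=P_{W,\beta}(c^-+\tilde c^-)\,(e^{a\cdot b}-1)^2.\tag{5}
$$
If $P_{W,F}=P_{W',F'}$, then integrating (5) gives $a\cdot b=0$ for $F$-almost every $\beta$. ∎

*Proof of Theorem 2.* With high probability $W$ is rigid, and its balances span $\ker V^\top$ by Lemmas 3 and 4 or by Lemma 6.

A vector in a fixed $k$-dimensional subspace is determined by a fixed set of $k$ coordinates. Hence, as observed by Odlyzko (1988),
$$
\mathbb P(\text{a given column of }W\text{ lies in that subspace})\le(1-\eta)^{N-k}.\tag{6}
$$
Let $W_{-j}$ omit column $j$. If the balances span and $\mathcal K(W_{-j})=\mathcal K(W)$, then column $j$ lies in $\mathcal K(W_{-j})^\perp$. This space has dimension $q+1$ and depends only on the other columns. By (6), with high probability $\mathcal K(W_{-j})\supsetneq\mathcal K(W)$ for every $j$.

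Now suppose $\mathcal K(W')=\mathcal K(W)$. The columns of $W'$ lie in the column space of $V$, so each is constant, a column of $W$, or the complement of one. If neither column $j$ nor its complement occurred, we would have $\mathcal K(W')\supseteq\mathcal K(W_{-j})\supsetneq\mathcal K(W)$. So all $q$ attributes occur, and $W'\sim W$. ∎

### B.3 Proofs of Auxiliary Lemmas

*Proof of Lemma 1.* Suppose that $A\not\equiv0$.

*Student link.* With $\nu$ degrees of freedom, $\sigma'(t)$ is proportional to $(1+t^2/\nu)^{-(\nu+1)/2}$. Continue the identity analytically along a loop that encloses $i\sqrt\nu/a_0$ and no other singular point. The functions $A$ and $B$ return to themselves, so $\sigma(a_0t)$ must do the same. If $(\nu+1)/2$ is not an integer, its derivative is multiplied by a factor different from one. If it is an integer, the residue theorem shows that $\sigma(a_0t)$ increases by $\int_{\mathbb R}\sigma'=1$. Both cases are contradictions.

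*Complementary log-log link.* Here $\exp(-e^{a_0t})=(A+B)/A$. The numerator and denominator are finite linear combinations of functions $\exp(\lambda t-\sum_{a\in\mathcal A}k_ae^{at})$. Of any two distinct such functions, one is negligible relative to the other as $t\to\infty$. So the logarithm of the ratio has the form $\lambda t+\sum_{a\in\mathcal A}k_ae^{at}+O(1)$. This cannot equal $-e^{a_0t}$.

*Probit link.* We use the theorem of Ostrowski (1946). Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions closed under differentiation. If meromorphic functions with derivatives in $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial constant linear combination of them lies in $\mathbb F$.

Let $\mathbb F$ be generated by $t$ and the functions $e^{-a^2t^2/2}$, $a\in\mathcal A\cup\{a_0\}$. The theorem puts a nontrivial sum $\sum_ak_a\{1-\Phi(at)\}$ in $\mathbb F$. As $t\to\infty$, every nonzero element of $\mathbb F$ equals $r(t)e^{\lambda t^2}$, with $r$ rational, up to an exponentially small relative error. Up to such an error, the sum also equals its nonzero term with the smallest $a$.

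So the Mills ratio $(1-\Phi)/\Phi'$ has the same asymptotic expansion as a rational function. That expansion is $\sum_k(-1)^k(2k-1)!!\,t^{-2k-1}$, which diverges, whereas the expansion of a rational function converges near infinity. ∎

*Proof of Lemma 2.* Full rank follows from (6). Call an affine function $f$ on the cube trivial if it is $0$, $1$, a coordinate or the complement of a coordinate. These are the only affine functions with values in $\{0,1\}$.

For any other $f$, the function $f^2-f$ is a nonzero multilinear polynomial of degree at most two. Condition on the variables outside one of its monomials of top degree. This shows that $f(w_n)\notin\{0,1\}$ with probability at least $\eta^2$.

A binary vector in the column space of $V$ is determined by its values on a row basis. For each set of at most $q+1$ rows and each binary assignment to them, choose an interpolating affine function, if one exists, using those rows only. The other rows are independent of this choice. So the probability that some nontrivial choice is binary on all rows is at most
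$$
\{2eN/(q+1)\}^{q+1}(1-\eta^2)^{N-q-1}\to0.\qquad∎
$$

**A Fourier estimate.** Lemmas 3 and 5 share the following setup. Let $u_1,\dots,u_s$ be the profile differences of $s$ disjoint pairs. Their entries are independent, symmetric and ternary, and each is nonzero with probability in $[\eta,1/2]$.

Let $\zeta_1,\dots,\zeta_s$ be independent differences of two fair bits. Given $W$, let $\mu$ be the law of $U=\sum_l\zeta_lu_l$. Every point in its support has a representation on these pairs. The characteristic function of $\mu$ is
$$
\Psi(\xi)=\prod_{l=1}^s\cos^2(u_l\cdot\xi/2).
$$
Let $\nu$ be the probability measure on $[-\pi,\pi]^q$ with density proportional to $\Psi$. Fourier inversion gives
$$
\mu(a)/\mu(0)=\int\cos(a\cdot\xi)\,d\nu(\xi),\qquad a\in\mathbb Z^q.\tag{7}
$$

The number $\mu(0)$ is the collision probability of a uniformly random subset sum of the $u_l$. Each coordinate of that sum is a shifted binomial variable, with entropy at most $\frac12\log(Cs)$. A collision probability is at least the exponential of minus the entropy, so $\mu(0)\ge(Cs)^{-q/2}$.

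Independence of the entries gives $0\le\mathbb E\cos(u_l\cdot\xi)\le e^{-|\xi|^2/C}$. Hence $\mathbb E\Psi(\xi)\le\exp(-s\min\{1,|\xi|^2\}/C)$. Integrating, we obtain for $0<r\le1$
$$
\mathbb E\,\nu(|\xi|>r)\le(Cs)^{q/2}e^{-s/C}+C^qe^{-sr^2/C}.\tag{8}
$$

*Proof of Lemma 3.* Take $r^2=1/(48\log N)$. The right side of (8) is then at most $N^{-3}$. So $\nu(|\xi|>r)\le1/16$ except with probability $16N^{-3}$.

Condition on the rows outside the block. This fixes at most $2N^3$ ternary targets. Multiplying the $j$th coordinate of all the $u_l$ by an independent random sign, for each $j$, preserves their joint law. It reflects $\nu$ in the same way.

For a target $a$ and $|\xi|\le r$, Hoeffding's inequality gives $\mathbb P(|\sum_j\pm a_j\xi_j|>1/2)\le2N^{-6}$. By Markov's inequality and a union bound, outside a further event of probability $64N^{-3}$, every target satisfies
$$
\nu(|\xi|\le r,\ |a\cdot\xi|>1/2)\le1/16 .
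$$
Then (7) gives $\mu(a)/\mu(0)\ge\frac78\cos\frac12-\frac18>\frac12$.

Draw $\zeta$ conditionally on $U=a$, and give the two members of pair $l$ the coefficients $\zeta_l$ and $-\zeta_l$. This is a representation of $a$, and it remains to prove (4).

For $\vartheta\in\mathbb R^s$, put $f(t)=\prod_l\cos\{(u_l\cdot\xi+t\vartheta_l)/2\}$. Let $\Psi_{-l}$ be $\Psi$ without its $l$th factor. Direct differentiation gives
$$
-(f^2)''(0)=\tfrac12\sum_l\vartheta_l^2\Psi_{-l}(\xi)-4f'(0)^2 .
$$
Integrating against $e^{-ia\cdot\xi}$, with respect to normalized Lebesgue measure, yields $\mathbb E[(\zeta\cdot\vartheta)^2;U=a]$.

Let $J$ be the integral of the first term on the right. Since $\int\Psi_{-l}=\mathbb P(U=0\mid\zeta_l=0)\le2\mu(0)$, we have $J\le|\vartheta|^2\mu(0)$. Nonnegativity in the case $a=0$ gives $\int4f'(0)^2\le J$. Hence, for every target,
$$
\mathbb E[(\zeta\cdot\vartheta)^2\mid U=a]\le2J/\mu(a)\le4|\vartheta|^2 .
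$$
Taking $\vartheta_l$ to be the difference of $\theta$ across pair $l$ proves (4). ∎

*Proof of Lemma 4.* Let $\theta$ be orthogonal to all balances of the stated forms. Then $f(a)=\theta\cdot c^l(a)$ does not depend on the block used, and $f(0)=0$.

Fix $n\ne m_0$, put $a=w_n-w_{m_0}$, and take three blocks $B_l,B_{l'},B_{l''}$ that avoid $n$. For each $j$, the vector
$$
c^l(a^{[j]})-c^{l'}(a^{[j-1]})-a_jc^{l''}(e_j)
$$
is a balance of the first form. Summing over $j$ gives $f(a)=\sum_ja_jf(e_j)$. A balance of the second form gives $\theta_n-\theta_{m_0}=f(a)$. So $\theta$ lies in the column space of $V$. ∎

*Proof of Lemma 5.* For each $A$, choose two disjoint families of $\lfloor N/8\rfloor$ pairs outside $A$. Let $\mu_1,\nu_1$ and $\mu_2,\nu_2$ be their measures. By (8), there is a constant $\delta_0>0$ such that
$$
\nu_l(|\xi|>1)\le e^{-\delta_0N},\qquad l=1,2,
$$
except with probability $2e^{-\delta_0N}$. If $\delta\le\delta_0/8$ is small enough, a union bound makes this hold for all $A$ with high probability.

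For $x\in\mathbb R^q$, define
$$
F_l(x)=\int_{|\xi|\le1}\cos(x\cdot\xi)\,d\nu_l(\xi),\qquad G(x)=F_1(x)F_2(a-x).
$$
Suppose that $a$ has no representation outside $A$. Then for each $t\in\mathbb Z^q$, either $\mu_1(t)=0$ or $\mu_2(a-t)=0$. By (7) and $|F_l|\le1$, we get $|G|\le e^{-\delta_0N}$ on $\mathbb Z^q$.

We first extend this bound to $\mathbb R^q$. Fix a smooth function $\chi$ supported in $(-\pi,\pi)$ and equal to one on $[-2,2]$. Put $k(x)=(2\pi)^{-1}\int\chi(\xi)e^{ix\xi}d\xi$. Expanding in a Fourier series gives
$$
e^{ix\xi}=\sum_{t\in\mathbb Z}k(x-t)e^{it\xi}\quad(|\xi|\le2),\qquad \sup_x\sum_{t\in\mathbb Z}|k(x-t)|\le C .
$$
The function $G$ is the Fourier transform of a finite complex measure on $[-2,2]^q$. Applying the expansion in every coordinate yields
$$
\sup_{\mathbb R^q}|G|\le C^qe^{-\delta_0N}.\tag{9}
$$

We now bound the supremum from below. The function $f_l(t)=F_l(ta)$ extends to an entire function of $t$, with $|f_l(t)|\le e^{|a||\operatorname{Im}t|}$ and
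$$
f_l(i)=\int_{|\xi|\le1}\cosh(a\cdot\xi)\,d\nu_l\ge\tfrac12 .
$$
The Poisson–Jensen inequality for the bounded analytic function $f_l(t)e^{i|a|t}$ on the upper half-plane gives
$$
\int_{\mathbb R}\frac{\log|f_l(t)|}{\pi(1+t^2)}\,dt\ge-|a|-\log2 .
$$
On the real line, $\log|f_2|\le0$ and $1+t^2\le3\{1+(1-t)^2\}$. Since $G(ta)=f_1(t)f_2(1-t)$, it follows that
$$
\int_{\mathbb R}\frac{\log|G(ta)|}{\pi(1+t^2)}\,dt\ge-4|a|-4\log2 .
$$
Hence $\sup|G|\ge e^{-\delta_0N/2}/16$. This contradicts (9) for large $q$. ∎

*Proof of Lemma 6.* In this proof $m=q+1$, and constants may depend on $\epsilon$. The matrices $V$ and $(\mathbf 1\ \ 2W-\mathbf 1\mathbf 1^\top)$ have the same column space. Multiplying rows by independent signs preserves the spanning property. So we may replace $V$ by an $N\times m$ matrix $X$ of independent signs.

*Step 1: reduction to two moment estimates.* Let $k$ be an even integer within one of $2N/3$. Let $\mathcal C$ be the set of ternary vectors with exactly $k$ nonzero entries, so that $|\mathcal C|\ge3^N/(CN)$. Each is orthogonal to a random sign vector with probability $p_1=\binom k{k/2}2^{-k}$. Put $Z=|\mathcal C\cap\ker X^\top|$ and $\bar Z=\mathbb EZ$.

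Let $c,c'$ be independent and uniform on $\mathcal C$. Let $L$ be the size of their common support, and let $S=c\cdot c'$. Then $L$ is hypergeometric with mean $L_0=k^2/N$. Given $L$, the variable $S$ is a sum of $L$ independent signs. Let $p_2$ be the probability that a random sign vector is orthogonal to both $c$ and $c'$, and put $R=p_2/p_1^2$. We shall prove
$$
\mathbb ER^m=1+O(m/N),\qquad\mathbb E\Big[R^m\Big(S^2-\frac{k^2}{N-m}\Big)\Big]=O(m/N).\tag{10}
$$

The first estimate gives $Z\ge\bar Z/2$ with high probability, by Chebyshev's inequality. Put
$$
\Sigma=\sum_{c\in\mathcal C\cap\ker X^\top}cc^\top,\qquad T=\operatorname{tr}(\Sigma^2)-\frac{(\operatorname{tr}\Sigma)^2}{N-m}.
$$
Since $\operatorname{tr}\Sigma=kZ$, the second estimate says that $\mathbb ET=O(\bar Z^2m/N)$. By Cauchy–Schwarz, $T\ge0$ when $X$ has rank $m$. If moreover $\operatorname{rank}\Sigma\le N-m-1$, then $T\ge k^2Z^2/N^2\ge Z^2/3$.

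In all cases $T\ge-NZ^2$. If $X$ is rank deficient, one column lies in the span of the others, so (6) gives
$$
\mathbb E[Z^2;\operatorname{rank}X<m]\le m2^{m-N}p_1^{-2}\,\bar Z^2\,\mathbb ER^{m-1}.
$$
This is exponentially small relative to $\bar Z^2$. Markov's inequality now shows that $X$ has rank $m$ and $\Sigma$ has rank $N-m$ with high probability. It remains to prove (10).

*Step 2: atypical pairs.* Let $\mathcal G=\{|S|\le N/20,\ |L-L_0|\le N/20\}$, and put $\Xi=1+\{S^2+(L-L_0)^2\}/N$. Hoeffding's inequalities give $\mathbb Ee^{\Xi/C}\le C$, and hence $\mathbb P(\mathcal G^c)\le Ce^{-N/C}$.

Split the coordinates in the two supports into four groups: agreeing, disagreeing, only in $c$, and only in $c'$. Given the signed sums over any two groups, the two orthogonality equations determine the other two sums. So if two groups have size at least $\delta_1N$, then $R\le C/\delta_1$. Since $m=o(N)$, such pairs outside $\mathcal G$ make an exponentially small contribution to $\mathbb ER^m$.

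Otherwise $c'$ is within Hamming distance $3\delta_1N$ of $c$ or $-c$. For a small enough constant $\delta_1$, this has probability at most $3^{-N/(1+\epsilon/2)}$. In every case,
$$
R^m\le p_1^{-m}\le(C\sqrt N)^m\le3^{(1+o(1))N/(1+\epsilon)}.
$$
Thus $\mathbb E[R^m;\mathcal G^c]$ is exponentially small in $N$.

*Step 3: typical pairs.* Because $k$ is even, Fourier inversion gives
$$
p_2=\frac1{\pi^2}\iint_{[-\pi/2,\pi/2]^2}\cos^{\frac{L+S}2}(s+t)\,\cos^{\frac{L-S}2}(s-t)\,(\cos s\cos t)^{k-L}\,ds\,dt .
$$
On $\mathcal G$ we have $k-L\ge N/C$, so the integrand is exponentially small away from the origin. Near the origin its logarithm is $k$ times an even analytic function of $(s,t)$. That function depends affinely on $\rho=S/k$ and $L/k$, and its quadratic part is $-(s^2+t^2+2\rho st)/2$. Laplace's expansion of $p_2$ and $p_1$ gives, uniformly on $\mathcal G$,
$$
\log R=-\tfrac12\log(1-\rho^2)+h(\rho,L/k)/k+O(N^{-2}).
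$$
Here $h$ is smooth, and it is even in $\rho$ by the symmetry $t\mapsto-t$.

Put $\gamma=m/k^2$. Taylor expansion at $(\rho,L)=(0,L_0)$ gives
$$
m\log R=\log\Omega+O(m\Xi^2/N^2),\qquad\Omega=\exp\{\psi_0+\psi_1(L-L_0)+\gamma S^2/2\},
$$
with constants $\psi_0=O(m/N)$ and $\psi_1=O(m/N^2)$. On $\mathcal G$, both $m\log R$ and $\log\Omega$ are $O(m\Xi/N)$. The exponential moment of $\Xi$ therefore gives
$$
\mathbb E[\,\Xi\,|R^m-\Omega|;\mathcal G]=O(m/N^2).
$$
Also $|S^2-k^2/(N-m)|\le CN\Xi$ and $\Omega\le e^{Cm}$ everywhere. Together with Step 2, this shows that it suffices to prove (10) with $\Omega$ in place of $R^m$.

*Step 4: evaluation.* Let $t\sim\mathcal N(0,\gamma)$. Then $e^{\gamma S^2/2}=\mathbb E_te^{tS}$ and $\mathbb E[e^{tS}\mid L,t]=\cosh^Lt$. We use
$$
\cosh^Lt=e^{Lt^2/2}\{1+O(Lt^4)\},\qquad(\cosh^Lt)''=\{L+L(L-1)\tanh^2t\}\cosh^Lt ,
$$
together with $\tanh^2t=t^2+O(t^4)$. Since $L\gamma=O(m/N)$, Gaussian integration gives
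$$
\mathbb E[e^{\gamma S^2/2}\mid L]=(1-L\gamma)^{-1/2}+O(m^2/N^3),
$$
$$
\mathbb E[S^2e^{\gamma S^2/2}\mid L]=L(1-L\gamma)^{-3/2}+O(m/N).
$$
The first identity gives $\mathbb E\Omega=1+O(m/N)$.

Note that $k^2/(N-m)=L_0/(1-L_0\gamma)$. So, up to $O(m/N)$, the second expectation in (10) equals $e^{\psi_0}\mathbb E\varphi(L)$, where
$$
\varphi(L)=\frac{e^{\psi_1(L-L_0)}}{\sqrt{1-L\gamma}}\Big(\frac L{1-L\gamma}-\frac{L_0}{1-L_0\gamma}\Big).
$$
We have $\varphi(L_0)=0$ and $\varphi''=O(m/N^2)$ on $[0,k]$. Since $\mathbb EL=L_0$ and $\operatorname{Var}L=O(N)$, we get $\mathbb E\varphi(L)=O(m/N)$. ∎

## Appendix C. Posterior Consistency

*Proof of Proposition 2.* Let $Q_W$ be the law of $P_{W,F}$ when $F\sim\mathrm{DP}(H)$. We use the stick-breaking representation of $F$.

If $V^\top y\ne V^\top y'$, then $P_{W,\beta}(y)-P_{W,\beta}(y')$ is a nonconstant analytic function of $\beta$. Its level sets are Lebesgue null. Almost surely, some atom of $F$ is drawn from the absolutely continuous component of $H$. Conditioning on the weights and the other atoms shows that $P_{W,F}(y)\ne P_{W,F}(y')$ almost surely. Together with (1), this gives
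$$
\mathcal K(W)=\{y-y':P(y)=P(y')\}\quad\text{for }Q_W\text{-almost every }P .
$$

In the joint Bayesian model, $P$ is the almost sure limit of the empirical law of the columns. So the set of balances is almost surely a function of the infinite data sequence. By martingale convergence, the posterior concentrates on its true value. Each $W$ has positive prior probability, so the conclusion holds for $Q_W$-almost every $P$.

It remains to show that $Q_W$-null subsets of $\mathcal M(W)$ are Lebesgue null. Let $P_0$ lie in the relative interior of $\mathcal M(W)$. Choose $\beta_1,\dots,\beta_k$ so that the convex hull of the laws $P_{W,\beta_l}$ contains a relative neighborhood of $P_0$.

With positive probability, the first $k$ atoms of $F$ are close to these points and the remaining atoms have small total mass. Condition on all the atoms and on the weights after the $k$th. The first $k$ weights then have a positive density on a simplex. Its affine image contains a fixed smaller neighborhood of $P_0$, on which the conditional law of $P_{W,F}$ has a positive density. Countably many such neighborhoods cover the relative interior, and the relative boundary is null. ∎

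## Appendix D. The Curse of Dimensionality

**Lemma 7.** *Suppose that $W$ and $W'$ differ only in row $n$ and that $\mathcal O(W)=\mathcal O(W')$. Then every $w_m$ with $m\ne n$ is at equal Hamming distance from $w_n$ and $w_n'$.*

*Proof of Theorem 3(i).* Fix a rule, and let $\mathcal S$ be the set of matrices at which it attains the oracle. Obtain $W'$ by redrawing the first row of $W$ independently. By Jensen's inequality,
$$
\mathbb P(W\in\mathcal S)^2\le\mathbb P(W\in\mathcal S,\ W'\in\mathcal S).\tag{11}
$$
If both matrices lie in $\mathcal S$ and Proposition 1 applies, then the rule converges to both oracles under some common law. So the event on the right requires either equal oracles, or distinct matrices for which the hypothesis of Proposition 1 fails.

By Lemma 7, equal oracles require $w_2$ to be equidistant from $w_1$ and $w_1'$. The difference of these distances is a sum of $q$ independent symmetric ternary variables, each nonzero with probability in $[\eta,1/2]$. It vanishes with probability at most $C/\sqrt q$.

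If $w_1\ne w_1'$ and hypothesis (i) fails, there are a ternary vector $c$ and an integer $k$ with $|k|\le N$ such that
$$
\sum_{m\ge2}c_mw_m+(1-k)w_1+kw_1'=0 .
$$
Suppose that $r$ of the coefficients $c_m$ are nonzero. Each coordinate of this equation holds with probability at most $\min\{1-\eta,C/\sqrt r\}$, and the coordinates are independent. Splitting at $r_0=q^{1-\epsilon/2}$, the union bound is at most
$$
(2N+1)\big\{(2N+1)^{r_0}(1-\eta)^q+3^N(C/\sqrt{r_0})^q\big\}.
$$
We have $r_0\log N=o(q)$ and $3^N\le q^{(1-\epsilon)q/2}$, so this tends to zero. None of these bounds depends on the rule. ∎

*Proof of Theorem 5.* Hypothesis (ii) of Proposition 1 fails with probability at most $2N(1-\eta)^q$. So (11) gives
$$
\mathbb P(W\in\mathcal S)^2\le2N(1-\eta)^q+C/\sqrt q ,
$$
which proves the first assertion.

For uniform profiles, put $M=2^q$. By the first assertion we may assume $\sqrt M\le N\le(1-\epsilon)M\log M$. Let $K_0$ and $K_1$ count the profiles that occur zero times and exactly once. Their means are $M(1-1/M)^N$ and $N(1-1/M)^{N-1}$, and both tend to infinity. The inequality $1-2/M\le(1-1/M)^2$ gives $\mathbb E[K_l(K_l-1)]\le(1+o(1))(\mathbb EK_l)^2$. So both counts tend to infinity in probability. By (6), with high probability $V$ also keeps full rank after any one row is deleted.

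When $K_1\ge1$, choose a subject $n$ uniformly among those whose profile is unique. Given $n$ and the other rows, $w_n$ is uniform over the $K_0+1$ profiles that those rows do not use. This holds because $K_1$ has the same value for each of these choices.

Proposition 1(ii) applies to any two of the resulting matrices. If the other rows of $V$ have full rank, these matrices have distinct oracles by Lemma 7. Indeed, the difference of the distances to two distinct profiles is a nonzero affine function on the cube. So at most one of the matrices lies in $\mathcal S$, and
$$
\mathbb P(W\in\mathcal S)\le\mathbb E[1/(K_0+1)]+o(1)\to0.\qquad∎
$$

*Proof of Lemma 7.* If the oracles agree, the ratio of prior probabilities $\mathbb P(W\mid z)/\mathbb P(W'\mid z)$ does not depend on $z$. It equals one when $n$ is alone in its class. When the class of $n$ is $\{n,m\}$, it equals $\{(\tau+1)/\tau\}^{D}$, where $D=\|w_n'-w_m\|_1-\|w_n-w_m\|_1$. So $D=0$. ∎

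## Appendix E. The Oracle Property for Every Item Sequence

### E.1 Proof of Theorem 4

We use the elementary inequality
$$
(1-e^{-|x|})^2\ge\tfrac13\min\{1,x^2\}.\tag{12}
$$

*Proof of Theorem 4(i).* Let $\widehat P_p$ be the empirical law of the columns, and let $\bar P_p=p^{-1}\sum_iP_{W,\beta_i}$. Almost surely $\widehat P_p-\bar P_p\to0$. Up to a common factor, the marginal likelihood of a matrix $W'$ is
$$
\int\exp\{-p\,\mathrm{KL}(\widehat P_p\|P)\}\,dQ_{W'}(P).\tag{13}
$$

The $\beta_i$ are bounded, because $V$ has full rank and the logits are bounded. So $\bar P_p$ stays in a compact set of strictly positive laws inside $\mathcal M(W)$. Appendix C shows that this set lies in the support of $Q_W$. By compactness, balls of any fixed radius around its points have $Q_W$-mass bounded below. Hence (13) is $e^{-o(p)}$ when $W'=W$.

For an inequivalent $W'\in\mathcal W$, take $g$ from (5). Its mean is zero throughout $\mathcal M(W')$. On the other hand,
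$$
\mathbb E_{W,\beta_i}g=\max\{P_{W,\beta_i}(c^-+\tilde c^-),P_{W,\beta_i}(c^++\tilde c^+)\}\,(1-e^{-|a\cdot b_i|})^2 .
$$
By (12), its mean under $\bar P_p$ is at least $\kappa^N\lambda_p/3$. Pinsker's inequality makes (13) exponentially small in $p$. So the posterior concentrates on matrices equivalent to $W$, all of which have oracle $\mathcal O(W)$. ∎

For part (ii), let $\mathcal W_*$ consist of the rigid matrices with at least $C_0\kappa^{-1}q\log N$ disjoint complete blocks, where $C_0$ is a large absolute constant. By Lemmas 2 and 3, it contains the true matrix with high probability when $N\ge C_\kappa q^2\log^2q$.

**Lemma 8.** *For inequivalent $W,W'\in\mathcal W_*$, there are a vector $a\in\mathbb Z^q$ with $0<\|a\|_\infty\le N$ and a function $g_{W,W'}:\{0,1\}^N\to[-2,2]$ with the following properties. Its mean is zero under every $P_{W',\beta}$. If all response probabilities of $P_{W,\beta}$ lie in $[\kappa,1-\kappa]$, then*
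$$
\mathbb E_{W,\beta}\,g_{W,W'}\ge\tfrac\kappa6\min\{1,(a\cdot b)^2\}.
$$

*Proof of Theorem 4(ii).* Let $\widehat W$ minimize, over $W'\in\mathcal W_*$, the score
$$
\max_{W''\in\mathcal W_*,\ W''\not\sim W'}\ \frac1p\sum_{i=1}^pg_{W'',W'}(Y_i).
$$
If $\widehat W\not\sim W$, then either the average of some $g_{W'',W}$ is at least $\kappa\lambda_p/12$, or the average of some $g_{W,W'}$ is at most $\kappa\lambda_p/12$. Averages of the first kind have mean zero, and those of the second kind have mean at least $\kappa\lambda_p/6$. Hoeffding's inequality and a union bound over at most $2^{Nq+1}$ functions give the result. ∎

### E.2 Proof of the Auxiliary Lemma

*Proof of Lemma 8.* Put $r_m=(v_m,v_m')\in\mathbb Z^{2q+2}$ and $\epsilon_0=1/44$.

*Step 1: a measure of the effect of a shift.* Let $R\subset[N]$ contain each subject independently with probability $2\kappa$. Let $\mu_R$ be the law of $\sum_{m\in R}y_mr_m$ for independent fair bits $y_m$. Define
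$$
\Delta(x)^2=\mathbb E_R\big\|\sqrt{\mu_R}-\sqrt{\mu_R(\cdot+x)}\big\|_2^2 .
$$
By Plancherel's identity, $\Delta(x)^2=\int|1-e^{ix\cdot\xi}|^2d\omega(\xi)$ for a probability measure $\omega$ on the torus. In particular, $\Delta$ is symmetric and subadditive.

For $m\in R$, the mutual information between $y_m$ and the sum is the Jensen–Shannon divergence between $\mu_{R\setminus m}$ and its shift by $r_m$. This is at least a quarter of the squared $\ell_2$ distance between their square roots. By independence, these mutual informations add up to at most the entropy of $\mu_R$, which is at most $(2q+2)\log(N+1)$. Convolution contracts Hellinger distance, so averaging over $R$ gives
$$
\sum_m\Delta(r_m)^2\le4\kappa^{-1}(q+1)\log(N+1).\tag{14}
$$

*Step 2: choice of a balance.* Call a block $B$ *smooth* if $\sum_{m\in B}\Delta(r_m)^2\le\epsilon_0^2/20$. By (14), for $C_0$ large, each of $W$ and $W'$ has five disjoint smooth complete blocks.

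Apply (4) with $\theta_m\in(-\pi,\pi]$ congruent to $r_m\cdot\xi$ modulo $2\pi$, and integrate over $\omega$. Since $|\theta_m|\le\frac\pi2|1-e^{i\theta_m}|$, we get
$$
\mathbb E\,\Delta\Big(\sum_mc_mr_m\Big)^2\le2\pi^2\sum_{m\in B}\Delta(r_m)^2 .
$$
So every target of a smooth complete block has a representation $c$ with $\Delta(\sum_mc_mr_m)\le\epsilon_0$.

Use these representations in Lemma 4 for four blocks of $W'$, with $m_0$ taken from the fifth. As in the proof of Theorem 1, some spanning balance $c$ of $W'$ has $\bar a:=V^\top c=(0,a)\ne0$. From its form,
$$
(\bar a,0)=\iota r_n+x,\qquad\iota\in\{0,1\},\qquad\Delta(x)\le3\epsilon_0
$$
for some subject $n$.

There is also a vector $x^*$ whose first $q+1$ coordinates equal $\bar a$ and for which $\Delta(x^*)\le5\epsilon_0$. If $\iota=0$, take $x^*=x$. If $\iota=1$, take a smooth complete block of $W$ that avoids $n$ and $m_0$. Let $\tilde c$ be its chosen representation of $w_n-w_{m_0}$, and put $x^*=x+r_{m_0}+\sum_m\tilde c_mr_m$. None of these choices depends on $\beta$.

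*Step 3: construction of the function.* For $t\in\mathbb Z^{q+1}$, let $\mathcal P_t$ be a largest family of disjoint ordered couples of response patterns $(y,\tilde y)$ with
$$
V^\top y=t,\qquad V^\top\tilde y=t+\bar a,\qquad V'^\top y=V'^\top\tilde y .
$$
Put $k_t=\min\{|\mathcal P_t|,|\mathcal P_{t+\bar a}|\}$. For each $t$, add $1_y-1_{\tilde y}$ over $k_t$ members of $\mathcal P_t$, and subtract it over $k_t$ members of $\mathcal P_{t+\bar a}$. Call the total $g$.

Each pattern receives at most two terms of each sign, so $|g|\le2$. By (1), $g$ has mean zero under every $P_{W',\beta}$, and
$$
\mathbb E_{W,\beta}\,g=(1-e^{a\cdot b})^2\sum_tk_t\,e^{t\cdot\beta}/Z_W(\beta).
$$

Let $\Pi(t,t')$ be the law of $(V^\top Y,V'^\top Y)$ under $P_{W,\beta}$, and put
$$
h(t)=\sum_{t'}\min\{\Pi(t,t'),\Pi(t+\bar a,t')\}.
$$
By (1), $h(t)\le\max\{1,e^{a\cdot b}\}\,|\mathcal P_t|\,e^{t\cdot\beta}/Z_W(\beta)$. Using this at $t$ and at $t+\bar a$ gives
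$$
\mathbb E_{W,\beta}\,g\ge(1-e^{-|a\cdot b|})^2\sum_t\min\{h(t),h(t+\bar a)\}.\tag{15}
$$

*Step 4: the last sum is at least $\kappa/2$.* Let $\mu$ be the law of $\sum_{m\ne n}y_mr_m$ under $P_{W,\beta}$, and let $\mu_1$ be its marginal on the first $q+1$ coordinates.

Each response can be generated by using a fair bit with probability $2\kappa$ and a suitable biased bit otherwise. So $\mu$ is a mixture of translates of the laws $\mu_R$, with $R$ conditioned to avoid $n$. That condition has probability at least $1/2$. Total variation is at most the $\ell_2$ distance between square roots, so for every integer vector $u$,
$$
\mathrm{TV}\{\mu,\mu(\cdot+u)\}\le2\Delta(u).
$$

Put $\ell(t)=\sum_{t'}\min\{\mu(t,t'),\mu((t,t')+x)\}$. Each value of $y_n$ has probability at least $\kappa$, so $h\ge\kappa\ell$. Also $\ell\le\mu_1$ and $\sum_t\ell(t)\ge1-6\epsilon_0$. The vector $x^*$ shows that $\mathrm{TV}\{\mu_1,\mu_1(\cdot+\bar a)\}\le10\epsilon_0$. Therefore
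$$
\sum_t\min\{\ell(t),\ell(t+\bar a)\}\ge1-10\epsilon_0-12\epsilon_0=\tfrac12 .
$$
Combining this with (15) and (12) proves the lemma. ∎
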